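# Efficient community detection in multi-layer networks: an algorithm and matching conditional lower bounds

Claude

*Autonomous unpublished manuscript*

## SUMMARY

We ask how sparse a multi-layer stochastic block model with arbitrary connectivity matrices can be before its communities become hard to compute. Fix the number of layers $m$ and the number $K$ of equally likely communities, with connectivity profiles separated by a constant on average. Let $\Lambda$ be the degree scale summed over the layers. Least squares labels most nodes correctly once $\Lambda$ is a large multiple of $\log K$. We show that a polynomial-time relaxation does so once $\Lambda$ is a large multiple of $K$, even if a small fraction of the edges is corrupted.

Assuming that sparse learning parity with noise is hard, we prove that the order $K$ is necessary along geometric sequences of $K$. This holds without corruption when $m\ge K-1$. It holds for every $m\ge1$ if a small constant fraction of the edges may be corrupted and the assumption is made over fields of size $2^r$. The binary assumption also implies that, with two communities and polynomially many layers of unknown connectivity, the square-root gain from the layers cannot be improved efficiently by any polynomial factor.

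*Some key words*: Average-case reduction; Community detection; Hypergraph packing; Semidefinite programming; Sparse network.

## 1. INTRODUCTION

A multi-layer network records $m$ kinds of interaction among the same $n$ nodes. Different layers may separate different groups, so the full community structure need not appear in any one of them. Lei et al. (2020) studied this situation under a stochastic block model with no positivity condition on the connectivity matrices. They proved that a global least squares solution tolerates layers that are sparser, by roughly $m^{1/2}$, than a single network must be. They left open whether this solution can be computed or approximated, even for one layer.

For a fixed number of communities, Lei & Lin (2023) attained the gain $m^{1/2}$ by a spectral method. Lei et al. (2024) showed that unrestricted computation can gain a factor $m$. They gave evidence from low-degree polynomials that efficient methods cannot, and raised the problem of proving this by reduction from a known hard problem.

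The role of the number of communities $K$ is less well understood. For one layer, least squares and spectral methods estimate the edge probabilities once the degree is large relative to $\log K$ and $K$ respectively, under suitable density conditions (Gao et al., 2015; Klopp et al., 2017; Xu, 2018). The spectral guarantees of Yun & Proutière (2016) for general edge labels require diverging degrees. A computational gap at bounded degree was predicted by Decelle et al. (2011), and is supported by low-degree arguments (Hopkins & Steurer, 2017; Luo & Gao, 2024; Ding et al., 2025; Li, 2026). Reductions such as those of Brennan & Bresler (2020) concern dense graphs.

This paper determines the order of the efficient threshold over general connectivity matrices, in the settings listed in the Summary. The upper bound is unconditional: one relaxation of least squares works for all well-separated models at total degree of order $K$. The lower bounds are reductions from noisy sparse linear equations, and apply to all efficient algorithms. Together they show that efficient computation can require a density exponential in the one that least squares needs. A further reduction answers the question of Lei et al. (2024). The main technical tool is a packing theorem that assembles independent parity equations into nodes obeying many parity constraints at once.

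## 2. TENSOR BLOCK MODELS WITH MANY COMMUNITIES

Write $[K]=\{1,\dots,K\}$. The memberships $g_1,\dots,g_n$ are independent and uniform on a set of size $K\ge2$. Given $g$, the entries $Y_{\ell uv}$ $(\ell\in[m],\,u<v)$ are independent Bernoulli variables with means

$$P_{\ell uv}=\rho P^0_{\ell uv},\qquad P^0_{\ell uv}=B^0_{\ell g_ug_v},$$

where $B^0\in[0,1]^{m\times K\times K}$ has symmetric layers. Norms and inner products of data tensors run over $\ell$ and $u<v$, and $\|\cdot\|_1$ is the sum of absolute values. Put $d=n\rho$ and $\Lambda=md$.

The error $\mathrm{err}(h)$ of a labelling $h$ is its proportion of wrong labels, minimized over label permutations. An *$\varepsilon$-corruption* of $Y$ is a random binary tensor $Y'$ that, with probability tending to one, differs from $Y$ in at most $\varepsilon\Lambda n$ entries. It may depend arbitrarily on $(Y,g)$.

The following example is central. Let $K=2^r$ and identify the communities with $\mathbb F_2^r$. Let $i_1,i_2,\dots$ run cyclically through the $K-1$ nonzero vectors, and for $\beta\in(0,1)$ set

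$$B^0_{\ell ab}=\{1+\beta(-1)^{\langle i_\ell,\,a+b\rangle}\}/2. \tag{1}$$

Each layer is an ordinary assortative model with two blocks. For $K=4$ and $m=3$, the layers display the three ways of dividing four communities into two pairs. As in the example of Lei et al. (2020), only the layers together determine the communities.

## 3. A RELAXED LEAST SQUARES APPROACH AND ITS PROPERTIES

We work under two assumptions.

*Assumption* 1. The quantities $m$, $K$, $d$ and $B^0$ are fixed as $n\to\infty$, and $K$ and $d$ are known.

*Assumption* 2. The normalized separation $\delta^2=(mK)^{-1}\min_{a\ne a'}\|B^0_{\cdot a\cdot}-B^0_{\cdot a'\cdot}\|^2$ is positive.

Let $\mathcal B$ be the set of connectivity tensors with entries in $\{0,1/n,\dots,1\}$. For $\tilde B\in\mathcal B$ and $h\in[K]^n$, put $A_{\ell uv}=\tilde B_{\ell h_uh_v}$. The least squares estimator $\hat g^{\rm ls}$ minimizes $\|Y'-\rho A\|^2$ over $\tilde B$ and over labellings with clusters of size at most $2n/K$.

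To relax this problem, replace $h$ by a family $\mu$ of distributions, one for the labels of each set of at most three nodes, with consistent marginals. We also write $\mu$ for the corresponding expectation. Call $\mu$ *feasible* if the $nK\times nK$ matrix

$$M_{(u,a),(v,b)}=\mu(h_u=a,\,h_v=b)$$

is positive semidefinite and, for all $u,v',a,b$,

$$\sum_v\mu(h_u=h_v=a,\ h_{v'}=b)\le(2n/K)\,\mu(h_u=a,\ h_{v'}=b). \tag{2}$$

The estimator $\hat g^{\rm sdp}$ is computed in two steps.

(i) Minimize $\mu\|Y'-\rho A\|^2$ over $\tilde B\in\mathcal B$ and feasible $\mu$.

(ii) Form $X_{uv}=\mu(h_u=h_v)$. Choose $K$ rows of $X$ as centres to minimize the total $\ell_1$ distance from the rows to their nearest centres. Label each node by its centre.

Step (i) solves one semidefinite program for each $\tilde B$. The running time is $n^{O(mK^2)}$, which is polynomial under Assumption 1, although not practical.

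Three lemmas drive the analysis. Each holds with probability tending to one under Assumptions 1 and 2, and $C$ denotes a universal constant. Proofs are in the Supplementary Material.

LEMMA 1. *For all $\tilde B\in\mathcal B$ and feasible $\mu$, step* (ii) *has error at most $C\mu\|A-P^0\|^2/(mn^2\delta^2)+o(1)$.*

LEMMA 2. *For all $\tilde B\in\mathcal B$ and $h\in[K]^n$,*

$$\langle Y-P,A-P^0\rangle\le\rho\|A-P^0\|^2/4+8n\log K.$$

LEMMA 3. *For all $\tilde B\in\mathcal B$ and feasible $\mu$,*

$$|\langle Y-P,\mu A\rangle|\le C\Lambda n(K/\Lambda)^{1/4}.$$

Lemma 2 is the usual entropy argument. Lemma 3 says that relaxation raises the effective entropy per node from $\log K$ to order $K$, whatever the number of layers. Its proof uses dimension reduction for semidefinite programs, in the spirit of Raghavendra & Steurer (2009) and Barak et al. (2011). The overall strategy follows Guédon & Vershynin (2016), and the rounding follows Fei & Chen (2019).

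THEOREM 1. *Under Assumptions* 1 *and* 2*, for any $\varepsilon$-corruption with $\varepsilon\ge0$, with probability tending to one,*

$$\mathrm{err}(\hat g^{\rm ls})\le\frac C{\delta^2}\left(\frac{\log K}\Lambda+\varepsilon\right),\qquad \mathrm{err}(\hat g^{\rm sdp})\le\frac C{\delta^2}\left\{\left(\frac K\Lambda\right)^{1/4}+\varepsilon\right\}.$$

## 4. COMPUTATIONAL LOWER BOUNDS

### 4·1. *The hardness assumption*

An algorithm is *efficient* if it is implemented by randomized circuits of polynomial size. This includes all polynomial-time algorithms.

Let $x$ be uniform on $\mathbb F_q^N$. A *noisy equation* consists of independent uniform indices $I_1,\dots,I_k\in[N]$, independent uniform nonzero coefficients $c_1,\dots,c_k$, and

$$b=c_1x_{I_1}+\dots+c_kx_{I_k}+e.$$

Here $e=0$ with probability $1-\eta$, and otherwise $e$ is uniform on $\mathbb F_q$. In a *null equation*, $b$ is uniform and independent of everything else.

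*Assumption* 3($q$). For all fixed $k\ge3$, $\eta\in(0,1)$ and $\alpha>0$, the acceptance probabilities of an efficient test on $\lfloor N^{k/2-\alpha}\rfloor$ independent noisy equations with common $x$, and on as many null equations, differ by $o(1)$.

This is the sparse learning parity with noise assumption, known for $q=2$ as the noisy $k$-XOR conjecture. Its early forms are due to Feige (2002) and Alekhnovich (2003), and versions over larger fields are used in cryptography (Dao et al., 2023). It is unproved. Evidence for it is given by Kothari et al. (2017) and Feldman et al. (2018), and is surveyed by Bresler & Harbuzova (2026).

### 4·2. *Main results*

THEOREM 2. *Suppose that Assumptions* 1 *and* 3(2) *hold. In model* (1)*, let $K=2^r\ge4$, $m\ge K-1$ and*

$$d\beta\lceil m/(K-1)\rceil<1.$$

*This holds in particular if $\Lambda\le(K-1)/2$. Then every efficient estimator based on the uncorrupted $Y$ has error converging in probability to $1-1/K$, even if it knows $B^0$.*

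Any two communities in (1) are separated by at least $\lfloor m/(K-1)\rfloor K/2\ge m/4$ layers, so $\delta^2\ge\beta^2/4$. For fixed $\beta$, Theorems 1 and 2 therefore match up to a constant factor. When $\log K\ll\Lambda\le(K-1)/2$, least squares labels nearly all nodes correctly, while no efficient method improves on guessing.

*Remark* 1. Take $m=K-1$. One layer alone gives an efficient estimator that improves on guessing when $d>2/\beta^2$ (Massoulié, 2014). Thus all $m$ layers together lower the density needed for this by a factor of at most $2/\beta$. Least squares gains a factor of order at least $m/\log m$.

For fewer layers we use a different model. Let $q=2^r\ge4$. The communities are the $q$ points and the $2q-2$ affine hyperplanes of $\mathbb F_2^r$, so $K=3q-2$. In every layer,

$$B^0_{\ell ab}=\begin{cases}1,& a,b\text{ are an incident point and hyperplane},\\ 0,& a,b\text{ are a non-incident point and hyperplane},\\ 1/2,&\text{otherwise}.\end{cases} \tag{3}$$

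The squared distance between two rows of a layer is $q$ for two points, at least $q/2$ for two hyperplanes, and $K/4$ otherwise. Hence $\delta^2\ge1/6$.

THEOREM 3. *There are universal constants $c,C>0$ with the following property. Suppose that Assumptions* 1 *and* 3($q$) *hold. In model* (3)*, let $m\ge1$, $0<\varepsilon\le1/200$ and $C\log K\le\Lambda\le c\varepsilon K$. Then there is an $\varepsilon$-corruption on which every efficient estimator has error exceeding $1/200$ with probability tending to one.*

For a sufficiently small fixed corruption level, the efficient threshold thus has order $K$ for every number of layers, including one.

The next result lets the number of layers grow, so Assumption 1 is dropped.

THEOREM 4. *Suppose that Assumption* 3(2) *holds. Fix $a,\zeta>0$ and $\beta\in(0,1)$. Let $m=\lfloor n^a\rfloor$, $g_v\in\{-1,1\}$ and*

$$P^0_{\ell uv}=(1+\beta s_\ell g_ug_v)/2,$$

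*with unobserved independent uniform signs $s_\ell$. If $n\rho m^{1/2}\le n^{-\zeta}$, every efficient estimator has error converging in probability to $1/2$.*

The exponent $1/2$ obtained by Lei et al. (2020) and Lei & Lin (2023) is therefore optimal for efficient methods.

### 4·3. *A packing theorem*

In Theorem 2, the $K-1$ block labels of a node obey many linear constraints, whereas each source equation supplies only one. We represent a node by a tuple of secret variables, and each of its block labels by a sum over a subtuple. The constraints then hold automatically. The difficulty is to choose tuples whose subtuples are exactly those supplied by the equations. The choice must not look at which subtuples the equations connect, so that the resulting graph stays random.

Fix $F\ge2$ distinct subsets $S_1,\dots,S_F$ of $[R]$, each of size $w$. Put $\kappa=1/(4F)$, let $n\asymp L^{w-\kappa}$, and write $\Omega_i=[L]^{S_i}$.

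A *demand* on at most $n$ nodes consists of ports and links.

- Each node has at most one *port* for each index $i\in[F]$. Each port has a *type* $\tau$ from a fixed finite set, and the type determines the index $i(\tau)$.
- The *links* form a forest on the nodes. Each link has an index, and neither endpoint has a port with that index.

Let $n_\tau$ count the ports of type $\tau$, and let $s(v)$ be the size of the tree of links containing $v$. We require, for fixed $c,\gamma\in(0,1)$ and every $\tau$:

(a) $n_\tau\ge cn$, and at least $\gamma n_\tau$ ports of type $\tau$ belong to nodes with no link and no other port;

(b) $\max_vs(v)\le(\log n)^2$, and the sum of $s(v)$ over linked nodes with a port of type $\tau$ is at most $\gamma n_\tau/(10F)$.

THEOREM 5. *Let the demand satisfy* (a) *and* (b)*, and let the lists $\mathcal U_\tau\subset\Omega_{i(\tau)}$ be independent uniform subsets of sizes $n_\tau$. A randomized polynomial-time algorithm, given only the demand and the lists, finds tuples $t_v\in[L]^R$ such that:*

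1. *for each $\tau$, the map $v\mapsto t_v|_{S_{i(\tau)}}$ is a bijection from the nodes with a port of type $\tau$ to $\mathcal U_\tau$;*
2. *$t_u|_{S_i}=t_v|_{S_i}$ for every link $uv$ of index $i$.*

*For some $c'>0$, it succeeds with probability $1-o(1)$ uniformly over lists outside a set of probability $\exp(-n^{c'})$.*

## 5. DISCUSSION

Under the hardness assumption, no efficient method can match least squares over general connectivity matrices. The loss has two sources: unknown connectivity in many layers, and many communities even when the connectivity is known.

Three questions remain. We have not determined the threshold for uncorrupted data when $m<K-1$. Our hard models are algebraic, and the reductions do not cover the symmetric planted partition model. Finally, the exponent in the running time of $\hat g^{\rm sdp}$ depends on $m$ and $K$, and a practical method with the same guarantee would be valuable.

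# Supplementary Material

"With high probability" means with probability tending to one. We use the standard local law of large numbers for sparse random graphs: the node average of a bounded function of a fixed-radius neighbourhood differs from its mean by $o_P(1)$. It follows from Chebyshev's inequality, since two such neighbourhoods are asymptotically independent.

## S1. PROOFS OF THE LEMMAS AND THEOREM 1

With high probability all communities have size $\{1+o(1)\}n/K$, and $\|Y-P\|_1\le2\Lambda n$. We work on this event and write $n_{\min}$ for the smallest community size.

*Proof of Lemma* 1. Let $\mathcal E=\mu\|A-P^0\|^2$, $X^*_{uv}=1(g_u=g_v)$ and $e_{uv}=\sum_\ell(A_{\ell uv}-P^0_{\ell uv})^2$. Matrix sums in this proof run over all ordered pairs.

If $h_u=h_v$, the rows of $A$ at $u$ and $v$ coincide. Hence, for $g_u\ne g_v$,

$$X_{uv}\,n_{\min}mK\delta^2\le2\sum_{v'}\mu\{1(h_u=h_v)(e_{uv'}+e_{vv'})\}.$$

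By (2), the right-hand sides sum to at most $(8n/K)(2\mathcal E+mn)$. Therefore

$$\sum_{g_u\ne g_v}X_{uv}\le17\mathcal E/(mK\delta^2)+O(n).$$

Write $M$ as the Gram matrix of vectors $y_{ua}$. Then

$$\sum_{u,v}X_{uv}=\sum_a\Big\|\sum_uy_{ua}\Big\|^2\ge K^{-1}\Big\|\sum_{u,a}y_{ua}\Big\|^2=n^2/K.$$

It follows that

$$\|X-X^*\|_1=\sum X^*_{uv}-\sum X_{uv}+2\sum_{g_u\ne g_v}X_{uv}\le34\mathcal E/(mK\delta^2)+o(n^2).$$

Choosing from each community the row of $X$ nearest to its true row gives centres of cost at most $2\|X-X^*\|_1$. So the matrix $\hat X$ of assigned centres satisfies $\|\hat X-X^*\|_1\le3\|X-X^*\|_1$.

Call $u$ bad if $\|\hat X_{u\cdot}-X^*_{u\cdot}\|_1\ge n_{\min}$. There are $b\le3\|X-X^*\|_1/n_{\min}$ bad nodes. Distinct rows of $X^*$ are at least $2n_{\min}$ apart, so the good nodes of a cluster belong to one community.

At most $b/n_{\min}$ communities have no good node. Since there are only $K$ clusters, at most that many communities have good nodes in several clusters. Matching each remaining community to its cluster mislabels at most $\{2+o(1)\}b$ nodes. □

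*Proof of Lemma* 2. The entries of $D=A-P^0$ lie in $[-1,1]$, so

$$E\exp(\langle Y-P,D\rangle/4)\le\exp(\rho\|D\|^2/16).$$

The inequality therefore fails for a given $(\tilde B,h)$ with probability at most $K^{-2n}$. There are $K^ne^{o(n)}$ such pairs. □

*Proof of Lemma* 3. We may assume $\Lambda\ge K$, since otherwise $\|Y-P\|_1\le2\Lambda n$ suffices.

Fix $Y$, $\tilde B$ and $\mu$. Draw $\xi\sim N(0,M)$, with blocks $\xi_u\in\mathbb R^K$. Round its coordinates independently and without bias to adjacent points of $K^{-1/2}\mathbb Z$, obtaining $\xi'=\xi+e$. Each coordinate of $e$ has conditional variance at most $1/(4K)$, so $E\|\xi'\|^2\le5n/4$.

For $u\ne v$, the variable $Z_{\ell uv}=(\xi'_u)^T\tilde B_\ell\xi'_v$ has mean $\mu A_{\ell uv}$. Every block of $M$ is nonnegative with entries summing to one, and the diagonal blocks are diagonal matrices. Isserlis's formula thus gives $E(\xi_u^T\tilde B_\ell\xi_v)^2\le3$. The three terms involving $e$ are orthogonal to this term and to each other, with second moments at most $1/4$, $1/4$ and $1/16$. Hence $EZ_{\ell uv}^2\le4$.

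Average $D$ independent copies of $Z$ and truncate the entries to $[0,1]$, obtaining $\hat A$. Then $E|\hat A_{\ell uv}-\mu A_{\ell uv}|\le2D^{-1/2}$. By Markov's inequality, some realization satisfies both

$$|\langle Y-P,\hat A-\mu A\rangle|\le6D^{-1/2}\|Y-P\|_1,\qquad\sum_{j=1}^D\|\xi'^{(j)}\|^2\le4nD.$$

Such an $\hat A$ is determined by $\tilde B$ and an integer vector of length $nKD$ and squared norm at most $4nKD$. The number of these vectors is at most

$$e^{4nKD}\Big(\sum_{j\in\mathbb Z}e^{-j^2}\Big)^{nKD}\le e^{5nKD}.$$

The resulting family of tensors does not depend on $Y$. By Bernstein's inequality and a union bound, with high probability all its members satisfy

$$|\langle Y-P,\hat A\rangle|\le C\{n(\Lambda KD)^{1/2}+nKD\}.$$

Take $D=\lceil(\Lambda/K)^{1/2}\rceil$. □

*Proof of Theorem* 1. Let $A^*$ correspond to $g$ and the element of $\mathcal B$ nearest to $B^0$. The point mass at $g$ is feasible, so either optimizer satisfies

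$$\mu\|A-P^0\|^2\le(2/\rho)\{\langle Y-P,\mu A-A^*\rangle+\varepsilon\Lambda n\}+m.$$

Here $\mu$ is a point mass in the case of least squares, and $1/\rho=mn/\Lambda$.

For the relaxation, Lemma 3 bounds the right-hand side by $Cmn^2\{(K/\Lambda)^{1/4}+\varepsilon\}$. For least squares, $|\langle Y-P,A^*-P^0\rangle|\le2\Lambda$, so Lemma 2 gives

$$\|A-P^0\|^2\le Cmn^2\{(\log K)/\Lambda+\varepsilon\}.$$

Apply Lemma 1, noting that step (ii) leaves the partition of a point mass unchanged. □

## S2. THE PACKING THEOREM

We use the following result (Spencer, 1995; Rödl & Thoma, 1996). Consider uniform hypergraphs of fixed edge size in which all degrees are $\{1+o(1)\}D$, with $D\to\infty$, and every two vertices lie in $o(D)$ common edges. Then the random greedy matching covers a fraction $1-o(1)$ of the vertices with high probability.

*Proof of Theorem* 5. Group the unlinked nodes with at least two ports by their set $\pi$ of port types, and let $n_\pi$ be the group sizes. From each $\mathcal U_\tau$ draw disjoint random sublists:

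- a *reserve* of size $\lfloor\gamma n_\tau/4\rfloor$;
- for each group $\pi$ containing $\tau$, a sublist of size $\lceil(1+\gamma/4)n_\pi+n/\log n\rceil$.

By (a), these sizes total at most $(1-\gamma/2)n_\tau+o(n)$. Each sublist has density at least $L^{-2\kappa}$ in its space. Any product of at most $F$ such densities is therefore at least $L^{-1/2}$.

*An extension property.* Let $S$ be empty or one of the $S_i$. Take sublists with distinct indices $i'$ satisfying $S_{i'}\ne S$, and let $p$ be the product of their densities. We claim that every assignment of the coordinates in $S$ has

$$(1\pm L^{-1/5})L^{R-|S|}p \tag{S1}$$

extensions to $[L]^R$ whose projections lie in all these sublists.

Partition the extensions into lines, obtained by adding the same element of $\mathbb Z_L$ to all coordinates outside $S$. Since $S_{i'}\not\subset S$, each projection is injective on a line. If the sublists included their elements independently, the count on a line would be binomial with mean $Lp\ge L^{1/2}$. Its relative error would exceed $L^{-1/5}$ with probability at most $2\exp(-L^{1/10}/3)$.

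Conditioning on the sublist sizes costs a polynomial factor, and there are polynomially many lines. Hence (S1) holds simultaneously except with probability $\exp(-n^{c''})$, for some $c''>0$. Markov's inequality over the random splitting gives the exceptional set of lists in the theorem. Assume (S1) from now on.

*Linked nodes.* Process the trees of links in decreasing order of size. For a tree of size $s\ge2$, call an assignment of tuples *admissible* if it respects the links and sends every port into its reserve.

Root the tree and apply (S1) at each node. This is allowed because a node has no port with the index of its parent link. Since $s\le(\log n)^2$, the number of admissible assignments is

$$\{1+o(1)\}L^{R+(R-w)(s-1)}\prod_{\rm ports}p_\tau,$$

where $p_\tau$ is the density of the reserve.

Now fix a port of type $\tau$ and an element of its reserve. Root the tree at that port's node and count again. The fraction of admissible assignments sending the port to that element is $\{4+o(1)\}/(\gamma n_\tau)$. By (b), earlier trees have used at most $\gamma n_\tau/(10Fs)$ elements of this reserve. The tree has at most $Fs$ ports, so a fraction at most $2/5+o(1)$ of the assignments reuses an element.

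Two ports of the same type in this tree might also receive the same element. Root the tree at one of them. At the other, the coincidence and the parent link fix at least $w+1$ coordinates. This leaves at most $L^{R-w-1}$ choices, out of at least $\{1-o(1)\}L^{R-w-1/2}$. All such coincidences therefore affect a fraction $O(s^2L^{-1/2})=o(1)$ of the assignments.

Choosing a uniform valid extension at each node samples admissible assignments almost uniformly, in polynomial time. With $n$ attempts per tree, all trees are placed with high probability.

*Unlinked nodes with several ports.* For a group $\pi$, form a hypergraph on the disjoint union of its sublists. An edge consists of one element from each sublist, all agreeing on common coordinates. Let $R'$ be the number of coordinates they cover.

By (S1), all degrees are $\{1+o(1)\}D$ for some $D\ge L^{R'-w-1/2}\ge L^{1/2}$. Two vertices lie in at most $L^{R'-w-1}$ common edges. The greedy matching therefore has at least $n_\pi$ edges with high probability, and these supply the tuples.

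*Remaining nodes.* Each has at most one port. For each type, the number of unfilled ports equals the number of unused list elements, so they can be paired arbitrarily. Coordinates not yet specified are chosen uniformly at random. □

## S3. PROOF OF THEOREM 2

Let $F=K-1$, and index by the nonzero $i\in\mathbb F_2^r$. Let the $G_i$ be independent multigraphs in which each pair of nodes has a Poisson number of edges with mean $\theta/n$.

Under the *planted law*, an edge $uv$ of $G_i$ carries the bit $\langle i,g_u+g_v\rangle+e$, with independent errors satisfying $E(-1)^e=\beta$. Under the *null law*, the bits are independent and uniform.

PROPOSITION S1. *Suppose that Assumption* 3(2) *holds and $\theta\beta<1$. If an efficient test accepts with probability $o(1)$ under the null law, it does so under the planted law.*

It suffices to treat $\theta<1$. Indeed, choose $\beta'\in(\beta,1)$ with $\theta'=\theta\beta/\beta'<1$. Adding edges of intensity $(\theta-\theta')/n$ with uniform bits converts both laws for $(\theta',\beta')$ into those for $(\theta,\beta)$.

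Colour the nodes independently and uniformly with $J$ colours. A component of $G_i$ with at least two nodes is *regular* if it is a tree whose nodes have distinct colours, and *irregular* otherwise. The *shape* of a regular component is the corresponding tree $T$ on a subset of $[J]$. Its node of colour $c$ receives a port of index $i$ and type $(i,T,c)$.

Choose, by a fixed rule, a spanning forest of the union of all irregular components. Its edges are the links, with their original indices. The other edges of this union are called *spare*.

LEMMA 4. *If $\theta<1$ and $J$ is a large enough constant, this demand satisfies* (a) *and* (b) *with high probability, with $\gamma=e^{-F}$. The number of spare edges is $O_P(1)$.*

*Proof.* Condition on the colours, which have frequencies $\{1+o(1)\}/J$. The size of a component $\mathcal C$ of $G_i$ is dominated by the total progeny of a subcritical Poisson branching process. Hence $Ee^{2a|\mathcal C|}\le C_0$ for some $a,C_0>0$ depending only on $\theta$.

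A component of at most $t$ nodes repeats a colour or contains a cycle with probability $O_t(1/J+1/n)$. So for large $n$, the component of a given node is irregular with probability at most $\epsilon_J$, where $\epsilon_J\to0$ as $J\to\infty$.

Explore from $v$ with a queue. To process a node, reveal its component in every $G_i$ in which this is not already known. Add the new nodes of irregular components to the queue. Exactly $s(v)$ nodes are processed.

Given the past, a newly revealed component can be coupled to lie inside an unconditioned one, and irregularity is preserved under enlargement. The number $Z$ of nodes added in one step therefore satisfies, for large $J$,

$$E(e^{aZ}\mid\text{past})\le\{1+(C_0\epsilon_J)^{1/2}\}^F\le e^{a/2}.$$

If $s(v)>t$, the first $t$ steps add at least $t$ nodes. Thus

$$\mathrm{pr}\{s(v)>t\}\le e^{-at/2},\qquad\mathrm{pr}\{s(v)\ge2\}\le F\epsilon_J. \tag{S2}$$

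The same bounds hold given that $v$ has a port of a specified type, by revealing that component first.

By (S2), $\max_vs(v)\le(\log n)^2$ with high probability. For large $J$, the conditional mean of $s(v)1\{s(v)\ge2\}$ is below $\gamma/(20F)$. Every type has positive limiting frequency. Independently of its type in $G_i$, a node is isolated in all the other graphs with probability at least $e^{-(F-1)}>\gamma$. The local law of large numbers now gives (a) and (b), with (S2) justifying truncation of $s(v)$.

Finally, let $Z_*$ be the number of nodes seen in the exploration, including those in regular components. By (S2) and Minkowski's inequality, $EZ_*^2=O(1)$.

Reveal the edges at one node of one graph at a time; there are at most $FZ_*$ such steps. In each, the expected number of edges that lead to a previously seen node, or are parallel, is $O(1/n)$ times the number of nodes seen so far. The explored graph therefore has expected cycle rank $O(EZ_*^2/n)$. This bounds the expected number of spare edges within the tree of links containing $v$. Summing over $v$ completes the proof. □

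*Proof of Proposition* S1. Index the $R=K-1$ coordinates by the nonzero $j\in\mathbb F_2^r$, and put

$$S_i=\{j:\langle i,j\rangle=1\}.$$

These are distinct sets of size $w=K/2$. Take $L=\lceil n^{1/(w-\kappa)}\rceil$ and $Q=L^w$. We use source equations with

$$k=2w,\qquad N=(R+w)L,\qquad\alpha=\kappa/(8J),\qquad(1-\eta)^2=\beta.$$

Split the variables into blocks $V_j$, one for each coordinate, and $V'_1,\dots,V'_w$, all of size $L$. An equation is *usable for $i$* if its indices lie, in order, in the blocks $V_j$ $(j\in S_i)$ and $V'_1,\dots,V'_w$. This has constant probability. The indices of a usable equation form a uniform pair $(U,U')\in\Omega_i\times[L]^w$.

*Step 1: the demand.* Sample the colours and the graphs $G_i$. Let $\mathcal F$ record the colours, the irregular components and the port types.

Given $\mathcal F$, the regular components of index $i$ and shape $T$ form a uniform grouping of the relevant nodes, with one node of each type $(i,T,c)$ per group. These groupings are independent across $(i,T)$, because all groupings give graphs of equal probability.

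*Step 2: trees of equations.* For each $(i,T)$, and each pair $(c,f)$ in which $c$ is an endpoint of an edge $f$ of $T$, allocate a separate batch of $M_0=\lfloor L^{w-2\alpha}\rfloor$ equations usable for $i$. With high probability there are enough equations.

Regard an equation in this batch as an edge joining $(c,U)$ to $(f,U')$. A *copy* of $T$ is a connected component of this auxiliary graph with one vertex for each $c$, one for each $f$, and one edge from each batch. If $T$ has $t$ nodes, the expected number of copies is

$$\{1-o(1)\}Q(M_0/Q)^{2t-2}\ge\{1-o(1)\}L^{w-\kappa/2}\gg n.$$

Changing one equation changes this number by at most four. Its variance is therefore $O(M_0)$, by the Efron–Stein inequality. With high probability there are more copies than Step 1 requires. Select the required number uniformly, and let $\mathcal U_{(i,T,c)}$ be the set of their elements $U$ at position $c$.

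This construction is invariant under separate permutations of $\Omega_i$ at each position. Hence the lists are independent uniform subsets, and, given the lists, their grouping into copies is uniform.

*Step 3: the graphs.* Apply Theorem 5. Its bijections transfer the grouping of list elements to a grouping of nodes. Use this grouping to rebuild the regular components, and keep the irregular ones.

The packing algorithm never sees the grouping. So the new grouping is uniform given $\mathcal F$ and success. If any step fails, keep the original graphs and give all edges uniform bits. The output graphs have exactly the required law, and no right-hand side has been inspected.

*Step 4: the bits.* Draw independent uniform $z_v\in\mathbb F_2^r$. Give an edge $uv$ of index $i$ a bit as follows.

- A regular edge corresponds to two equations sharing $U'$, with right-hand sides $b$ and $b'$. It receives $b+b'+\langle i,z_u+z_v\rangle$.
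- A link receives $e+\langle i,z_u+z_v\rangle$, with a fresh error satisfying $E(-1)^e=\beta$.
- A spare edge receives a uniform bit.

Adding equations to cancel shared variables is the resolution operation studied by Bresler & Harbuzova (2026).

Suppose the equations are null. The regular bits are then independent and uniform given $z$. The link bits are also independent and uniform, since each child in the forest contributes a fresh $z_v$. So the output has exactly the null law.

Suppose instead that the equations are noisy. Write $x_{j,t}$ for variable $t$ of block $V_j$, and set

$$g_v=z_v+\sum_jx_{j,t_v(j)}\,j.$$

These labels are independent and uniform given $x$, the tuples and the graphs. Moreover,

$$\langle i,g_v\rangle=\langle i,z_v\rangle+\sum_{j\in S_i}x_{j,t_v(j)}.$$

Hence every regular edge and every link carries $\langle i,g_u+g_v\rangle$ plus an error of bias $\beta$. The errors are independent, because no equation is used twice.

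Giving correctly distributed bits also to the spare edges, and to all edges on failure, would produce exactly the planted law. On success with at most $t$ spare edges, our output equals this ideal output with conditional probability at least $2^{-t}$.

By Assumption 3(2), the test accepts our output with probability $o(1)$. Its planted acceptance probability is therefore at most

$$2^to(1)+\mathrm{pr}(\text{failure})+\mathrm{pr}(\text{more than }t\text{ spare edges}).$$

Let $n\to\infty$ and then $t\to\infty$. □

*Proof of Theorem* 2. We validate the estimator on held-out edges, as in Ding et al. (2025). Put $\nu=\lceil m/F\rceil$, and choose $\theta_1>0$ with $(d\nu+\theta_1)\beta<1$. Split the graphs with $\theta=d\nu+\theta_1$ by Poisson thinning into a training part with parameter $d\nu$ and a validation part with parameter $\theta_1$.

Send each training edge of $G_i$ with bit zero to at most one layer, choosing each $\ell$ with $i_\ell=i$ with probability $1/\nu$. Under the planted law, the resulting counts are independent Poisson variables with means $P_{\ell uv}$, given $g$. Truncating them at one gives model (1) up to squared Hellinger distance $O(mn^2\rho^3)=o(1)$.

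Run the estimator on this tensor, and let $f$ be the indicator of one of its clusters. Define

$$T_i=\sum(-1)^{\text{bit}}f_uf_v,$$

summing over the validation edges of $G_i$. Given the training data and $g$, its variance is $O(n)$. Its mean is zero under the null law. Under the planted law, its mean is

$$\frac{\theta_1\beta}{2n}\Big\{\sum_vf_v(-1)^{\langle i,g_v\rangle}\Big\}^2+O(1).$$

Proposition S1, applied to the test $|T_i|>n^{2/3}$, shows that the sum in braces is $o_P(n)$. This holds for every nonzero $i$ and every cluster. By Fourier inversion, each cluster contains equally many nodes from all communities, up to $o_P(n)$. The error therefore tends to $1-1/K$. □

## S4. PROOF OF THEOREM 3

*Step 1: a representation of the model.* Identify the points with $\mathbb F_q$. A point node $u$ has a uniform hidden value $\omega_u\in\mathbb F_q$. Give a hyperplane node $v$ a uniform hidden value $(\alpha_1,\alpha_2)\in\mathbb F_q\times\mathbb F_q^*$, and define

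$$f_v(i)=i^2+\alpha_2i+\alpha_1.$$

This map is two-to-one onto the set $\{y:\mathrm{Tr}((y+\alpha_1)/\alpha_2^2)=0\}$, where $\mathrm{Tr}$ is the trace to $\mathbb F_2$. That set is a uniform affine hyperplane, and we take it as the community of $v$.

For each $i\in\mathbb F_q$, join $u$ and $v$ by a Poisson number of edges with *mark* $i$, with mean $\{\Lambda/(2n)\}1\{f_v(i)=\omega_u\}$. Join nodes of the same kind by unmarked edges of intensity $\Lambda/(2n)$. Assign every edge to a uniform layer and merge parallel edges. The result can be coupled with model (3) so that they differ in $O_P(1)$ entries.

Define a null model by replacing the indicator with $1/q$. It consists of independent homogeneous layers, with total pair intensity $\Lambda/(2n)$.

In either model, *clean* the graph by deleting every marked edge that shares both its mark and an endpoint with another edge. The mean number of edges with a given mark at a node is at most $\Lambda/K+o(1)$. So with high probability cleaning deletes at most $C\Lambda^2n/K$ edges.

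The *pattern* of a node is the set of marks on its remaining edges, and we call the ends of these edges *stubs*. Two facts will be needed.

First, the limiting Poisson means at a node do not depend on its hidden value, and are the same in both models. By the local law of large numbers, patterns therefore have the same limiting frequencies in both models, independently of hidden values.

Second, given the hidden values, patterns and deleted edges, the remaining marked edges form independent uniform matchings. In model (3) there is one matching for each class $(i,a)$, between point stubs of mark $i$ with $\omega_u=a$ and hyperplane stubs of mark $i$ with $f_v(i)=a$. In the null model there is one matching for each mark.

*Step 2: the reduction.* Sample the node kinds and patterns from the null model. Treat the stubs of hyperplane nodes as ports, with their marks as types, and use no links. Conditions (a) and (b) hold with high probability for some $c,\gamma>0$. Condition on this demand.

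Index coordinates by $j\in\mathbb F_q$ and put $S_i=\mathbb F_q\setminus\{i\}$, so that $R=F=q$ and $w=q-1$. Use blocks of source variables as in §S3, each of size $L_0=\lceil n^{1/(w-\kappa)}\rceil$. Take $k=2w$, $\alpha=\kappa/(4q)$ and $\eta=c\varepsilon$, where $c$ is now the small universal constant of the theorem.

A *literal* is a variable together with a shift in $\mathbb F_q$, and its value is their sum. Each block has $L=qL_0$ literals, and tuples now consist of literals. Put $Q=L^w$ and $M_0=\lfloor L^{w-2\alpha}\rfloor$. Writing $x(\cdot)$ for the value of a literal, define

$$\mathrm{val}_i(U)=i^2+\sum_{j\ne i}(i+j)x(U_j),\qquad\omega(U')=\sum_{j=1}^wx(U'_j).$$

Both functions take all values equally often, whatever $x$ is.

For each $i$, collect $M_0$ equations with indices in the appropriate blocks and with the coefficients appearing in these two sums. With high probability there are enough. For each equation, choose uniform shifts subject to their weighted sum being $b+i^2$. The resulting pair $(U,U')$ is uniform for a null equation. For a noisy equation, its probability given $x$ is

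$$qQ^{-2}\,\pi\{\mathrm{val}_i(U)+\omega(U')\}, \tag{S3}$$

where $\pi$ is the law of the error. Both marginals of (S3) are uniform.

Regard the pair as an edge from $(i,U)$ to $U'$. An *$I$-star* is a component consisting of a centre $U'$ and one leaf for each $i\in I$. As in §S3, the expected number of $I$-stars is

$$\{1-o(1)\}Q(M_0/Q)^{|I|}\ge\{1-o(1)\}L^{w-\kappa/2},$$

and the variance is $O(M_0)$.

Give each point node with nonempty pattern $I$ a distinct random $I$-star. Let $\mathcal U_i$ be the set of selected leaves of mark $i$, and run the algorithm of Theorem 5. Join each hyperplane node to the point nodes whose leaves it received. Finally, add the unmarked edges, assign layers, merge parallel edges and permute the nodes uniformly. Call the result $Y'$; on failure, return the empty tensor.

For null equations, symmetry shows that the lists are independent and uniform, and that the matchings are uniform given the lists. On success the output has the law of the cleaned null model. It is thus an $\varepsilon$-corruption of the null model when $c$ is small.

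*Step 3: the hidden values under noisy equations.* Give a point node the value $\omega(U')$ of its centre, or a uniform value if it has no stub. Give each of its stubs the value of the corresponding leaf. For a hyperplane node, define

$$\alpha_1=\sum_jj\,x\{t_v(j)\},\qquad\alpha_2=\sum_jx\{t_v(j)\}.$$

Then $\mathrm{val}_i(t_v|_{S_i})=f_v(i)$.

By (S3), the expected number of $I$-stars with centre value $\omega$ and leaf values $a_i$ is proportional to $\prod_{i\in I}\pi(a_i+\omega)$, up to a factor $1+O(Q^{-1})$. Each such count has variance $O(M_0)$, and hence relative standard deviation $O(n^{-1/2})$. Consequently, with high probability:

- point values are asymptotically uniform within each pattern;
- at most a fraction $\eta+o(1)$ of the point stubs differ in value from their node;
- each value occurs $|\mathcal U_i|/q\pm n^{1/2}\log n$ times in $\mathcal U_i$.

The law (S3) is invariant under permutations of $\Omega_i$ that preserve values. So, given $x$ and the values of all centres and stubs, the lists are uniform subject to their value counts. Given also the lists and the packing, the matchings within the classes $(i,a)$ are independent and uniform.

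We next show that the packing succeeds and does not bias the hyperplane values. Compare with a reference experiment in which the lists are independent uniform subsets, independent of $x$. By Stirling's formula, each vector of value counts in the range above has reference probability at least $\exp\{-O(\log^2n)\}$. On this range, the actual law therefore has density at most $\exp\{O(\log^2n)\}$ relative to the reference law. Every event of reference probability $\exp(-n^{c'})$ thus has actual probability $o(1)$. In particular, the exceptional lists of Theorem 5 are avoided.

In the reference experiment, Chernoff bounds show that each variable occurs in $O(n/L)$ list elements and randomly filled coordinates, except with probability $\exp(-n^{c'})$. It then occurs in $O(n/L)$ tuples. The tuples are independent of $x$, and each pair $(\alpha_1,\alpha_2)$ is uniform on $\mathbb F_q^2$ given the tuples.

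By the bounded differences inequality in $x$, the number of nodes with a given pattern and hidden value is within $nL^{-1/3}$ of its mean, except with probability $2\exp\{-\Omega(L^{1/3})\}$. Hence hyperplane values are asymptotically uniform on $\mathbb F_q^2$ within each pattern in the actual experiment too.

*Step 4: coupling.* Pair the output nodes with nodes of the cleaned model (3) that have the same kind, pattern and hidden value. By Steps 1 and 3, this is possible except for $o(n)$ nodes and a fraction $1/q$ of the hyperplane nodes in each pattern. That fraction arises from $\alpha_2=0$.

Paired nodes have stubs in the same classes, apart from the noisy stubs. Discard the stubs that are not common to both graphs, and discard further stubs to balance the two sides of each class. At most $C(\eta+1/q)\Lambda n$ stubs are discarded.

From a uniform matching, keep the pairs whose two stubs are retained, and match the other retained stubs uniformly. By symmetry the result is uniform on the retained stubs. The number of edges changed is at most twice the number of discarded stubs. Couple the two graphs so that these reduced matchings coincide. Use the same unmarked edges, layer assignments and node permutation.

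With high probability, $Y'$ then differs from a sample $Y$ of model (3) in at most

$$C(\Lambda/K+\eta+1/q)\Lambda n\le\varepsilon\Lambda n$$

entries, provided that $c$ is small. Thus $Y'$ is an $\varepsilon$-corruption.

*Step 5: the test.* For a labelling $h$, let $\mathcal Z(h)$ be the set of node pairs whose labels have connectivity zero. Run the estimator on $Y'$. Accept if some label permutation $h$ of its output has $|\mathcal Z(h)|\ge n^2/10$, and $Y'$ has at most $\Lambda n/40$ edges on $\mathcal Z(h)$.

In the null model, such a set has at least $\{1-o(1)\}\Lambda n/20$ expected edges. Since $\Lambda\ge C\log K$, a Chernoff bound shows that all these sets, at most $K^n$ in number, have at least $0.04\Lambda n$ edges with high probability. After corruption they still have at least $0.035\Lambda n$. So the test accepts null equations with probability $o(1)$.

In model (3),

$$|\mathcal Z(g)|/n^2\to q(q-1)/K^2\ge1/9,$$

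and $Y$ has no edge on $\mathcal Z(g)$. With high probability, every set of at most $n/200$ nodes meets at most $0.01\Lambda n$ edges of $Y$. On these events, an estimator with error at most $1/200$ gives a set $\mathcal Z(h)$ of the required size carrying at most $0.015\Lambda n$ edges of $Y'$, so the test accepts. By Assumption 3($q$), this has probability $o(1)$. □

## S5. PROOF OF THEOREM 4

We may assume $\zeta\le1/2$. Set

$$\rho_*=n^{-1-\zeta}m^{-1/2},\quad w=\lceil2/\zeta\rceil,\quad w'=\lceil aw\rceil,\quad N=\lceil n^{1/w}\rceil,\quad k=2w+w'.$$

Assign distinct tuples $t_v\in[N]^w$ to the nodes and distinct tuples $t'_\ell\in[N]^{w'}$ to the layers. Since $N^{k/2}=O(nm^{1/2}N^{1/2})$, we have $\rho_*N^k=O(N^{k/2-3/2})$.

From $\lfloor N^{k/2-1}\rfloor$ binary equations we can therefore take a Poisson number with mean $3\rho_*N^k$, except with probability $o(1)$. The numbers of equations on different index tuples are then independent Poisson variables with mean $3\rho_*$.

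Draw independent uniform signs $z_v$ and $z'_\ell$. Turn each equation with indices $(t_u,t_v,t'_\ell)$, where $u<v$, into an edge of layer $\ell$ with sign $(-1)^bz_uz_vz'_\ell$. Let $x(t)$ denote the sum of the variables indexed by $t$, and put

$$g_v=z_v(-1)^{x(t_v)},\qquad s_\ell=z'_\ell(-1)^{x(t'_\ell)}.$$

These are independent uniform signs. For noisy equations with $\eta=1-\beta$, the edge signs are conditionally independent with means $\beta s_\ell g_ug_v$. For null equations they are uniform.

Split the edges into three parts of intensity $\rho_*$. Thin the first to intensity $\rho$, keep its positive edges, and truncate the counts at one. For noisy equations this gives the model of the theorem up to squared Hellinger distance $O(mn^2\rho^3)=o(1)$. Let $h\in\{-1,1\}^n$ be the estimate computed from it.

Let $T_\ell$ and $T'_\ell$ be the sums of $(\text{sign})\,h_uh_v$ over layer $\ell$ of the second and third parts. Put

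$$\lambda=\rho_*\binom n2,\qquad \psi=\binom n2^{-1}\sum_{u<v}h_uh_vg_ug_v.$$

Given the first part, $h$, $g$ and $s$, the statistic $(m\lambda^2)^{-1}\sum_\ell T_\ell T'_\ell$ has mean $\beta^2\psi^2$ for noisy equations and mean zero for null equations. In both cases its variance is at most

$$(m\lambda^2)^{-1}+2(m\lambda)^{-1}=O(n^{-1/2}).$$

Apply Assumption 3(2) to the test that accepts when this statistic exceeds $1/\log n$. It follows that $\psi\to0$ in probability. Hence $n^{-1}\sum_vh_vg_v\to0$ in probability, and the error tends to $1/2$. □
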